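# Private PCA of Every Rank at the Optimal Rate, without an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis is a basic task in private data analysis, but its sample complexity has been understood only in special cases. We determine it, up to logarithmic factors, for $k$ components of a sub-Gaussian distribution in $\mathbb R^d$. Finding a $k$-dimensional subspace within angle $\alpha$ of the eigenvectors with eigenvalues above $(1-\gamma)\lambda_k$ takes
$$\widetilde\Theta\Big(\frac{d}{\gamma^2\alpha^2}+\frac{d\sqrt k}{\varepsilon\gamma\alpha}\Big)$$
samples under $(\varepsilon,\delta)$-differential privacy, for $k\le d/2$ and polynomially small $\delta$. The algorithm is a block power method whose noise has the shape of the data and decreases over time. It runs in polynomial time and is private on every input. It needs no eigengap and no bound on the scale or condition number of the covariance. One run is accurate for all $\gamma$ and all ranks up to $k$. The matching lower bound follows from an integration by parts on the Grassmannian.

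## 1 Introduction

Principal Component Analysis (PCA) is often the first step in the analysis of high dimensional data, including medical and genetic records. It was therefore among the first tasks studied under differential privacy [3, 13]. Without privacy, $O(d)$ samples approximate a sub-Gaussian covariance in every direction, which suffices for any number of components. With privacy, the same approximation of the whole covariance costs about $d^{3/2}$ samples [5, 23].

Recent work shows that one component is much cheaper. Liu, Kong, Jain and Oh [22] estimate the leading eigenvector from $\widetilde O(d)$ samples when there is an eigengap. Gu, Kumar, Tian and Yang [16] give gap-free guarantees for the leading direction and apply them to private PCA.

Most applications, however, need several components. For this case Düngler and Sanyal [11] prove upper and lower bounds that differ by a factor of $k$. Their guarantee also deteriorates when the leading eigenvalues are close together or have very different sizes. This leaves a basic question open: *how many samples does private PCA of rank $k$ need for an arbitrary covariance?* We answer it up to logarithmic factors.

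**Contributions.** Our results are the following.

1. We give a polynomial-time private algorithm that satisfies the usual relative perturbation bound of sample PCA, with $\sqrt{d/n}$ replaced by
$$\eta=\widetilde O\Big(\sqrt{\frac dn}+\frac{d\sqrt k}{\varepsilon n}\Big).$$
The bound holds for every spectrum and simultaneously for all ranks up to $k$. It has no dependence, even logarithmic, on $\lambda_1/\lambda_k$.

2. We prove that both terms of $\eta$ are necessary, already for spiked Gaussian data, at every signal strength and for polynomially small $\delta$.

3. We deduce the sample complexity of private PCA for three standard criteria: operator norm error, Frobenius norm error and explained variance.

### 1.1 Related Works

**Private PCA.** Early algorithms perturb the covariance [3, 15] or use the exponential mechanism [10]. Their guarantees require $n\gtrsim d^{3/2}$ on nearly isotropic Gaussian data. Private covariance estimation [5] gives a bound of our form with $d^{3/2}$ in place of $d\sqrt k$.

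Hardt and Price [17] analyze a noisy power method, and Balcan et al. [2] refine the analysis. Both bound the effect of the noise step by step, without cancellation between steps. Privacy composition then costs an extra power of $1/\gamma$.

The works [11, 22] allow general random matrices as observations, whereas we treat samples of a random vector. Our rate is not new for $k=1$ [16, 22]. Singhal and Steinke [25] and Tsfadia [26] study the complementary regime in which $\lambda_{k+1}/\lambda_k$ is very small.

Cai, Xia and Zha [9] identified the rate $d\sqrt k/(\varepsilon n)$ in the spiked model. Their privacy guarantee holds with high probability over data drawn from that model. Their lower bound uses a private Fano inequality, which needs exponentially small $\delta$. We obtain this rate under the standard worst-case definition of privacy, for every spectrum, and prove it optimal for polynomially small $\delta$.

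**Other Related Techniques.** The gap-free criterion follows [1, 20]. Noise shaped by the empirical covariance was used for mean estimation by Brown et al. [4]. Our stable covariance is the construction of Brown, Hopkins and Smith [5], with a second leverage constraint that depends on the current iterate. We show that this constraint is inactive on random data using the principle that privacy implies generalization [12].

Uniform smoothness was applied to random matrix products in [18], and to streaming PCA with an eigengap in [19]. Our lower bound is a fingerprinting argument [6] in the form of a score attack [8]. Related arguments for covariance estimation appear in [23, 24].

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_j(\cdot)$ for the $j$-th largest singular value. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$. The projection onto its eigenvectors with eigenvalue at most $\mu$ is $\Pi_{\le\mu}$, and $\Pi^A_{\le\mu}$ is the same projection for a matrix $A$. The matrix $U_j$ consists of the first $j$ columns of $U$. The constants $C,c>0$ may change between lines and depend only on $b$ in Assumption 1. The symbols $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in the problem parameters, none of which depends on $\Sigma$.

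**Organizations.** Section 2 presents the algorithm and its guarantees. Section 3 gives the lower bound and the resulting sample complexities. Section 4 discusses limitations. All proofs are in the supplementary material.

## 2 Private PCA

Section 2.1 defines the problem. Section 2.2 constructs a covariance estimate that changes little when one record changes. Section 2.3 uses it in a power method, and Section 2.4 states the guarantees.

### 2.1 The Model

**Definition 1 (Differential Privacy [13]).** Two distributions $P,P'$ are $(\varepsilon,\delta)$-indistinguishable if $P(O)\le e^\varepsilon P'(O)+\delta$ and $P'(O)\le e^\varepsilon P(O)+\delta$ for all events $O$. Two datasets in $(\mathbb R^d)^n$ are neighbors if they differ in one record. An algorithm is $(\varepsilon,\delta)$-private if its output distributions on any two neighbors are $(\varepsilon,\delta)$-indistinguishable.

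The next assumption is used only for accuracy.

**Assumption 1 (Sub-Gaussian Data).** The records $X_1,\dots,X_n$ are i.i.d. with mean zero and covariance $\Sigma\succ0$. For a known constant $b\ge2$ and all unit vectors $v$,
$$\mathbb E\exp\big(\langle v,\Sigma^{-1/2}X_1\rangle^2/b^2\big)\le2.$$

Every nondegenerate centered Gaussian satisfies this with $b=2$. An unknown mean can be removed by taking differences of disjoint pairs of records.

**Definition 2 (Gap-Free PCA).** A matrix $U\in\mathbb R^{d\times k}$ with orthonormal columns is a $(\gamma,\alpha)$-PCA of $\Sigma$ if $\|\Pi_{\le(1-\gamma)\lambda_k}U\|\le\alpha$.

When $\lambda_{k+1}\le(1-\gamma)\lambda_k$, this norm is the sine of the largest angle between $U$ and the top eigenspace. The definition remains meaningful when there is no gap.

### 2.2 The Stable Covariance

Fix a matrix $W\in\mathbb R^{d\times k}$ with orthonormal columns, a level $L\ge1$ and an integer $K\ge1$. For a dataset $x$ and a set $S\subseteq[n]$, let $\Sigma_S=\frac1n\sum_{i\in S}x_ix_i^\top$.

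**Definition 3 (Good Sets).** For $0\le m\le2K$, a set $S$ is $m$-good if every $i\in S$ satisfies
$$x_ix_i^\top\preceq e^{m/K}Ld\,\Sigma_S,\qquad W^\top x_ix_i^\top W\preceq e^{m/K}Lk\,W^\top\Sigma_SW.$$

A union of $m$-good sets is $m$-good, so there is a largest one, denoted $S_m$. It is found by starting from $[n]$ and repeatedly deleting an index that violates a constraint. These sets increase with $m$. We define a score, weights and a covariance by
$$\psi=\min\Big\{K,\ \min_{0\le m\le K}\big(n-|S_m|+m\big)\Big\},\qquad w_i=\frac1K\sum_{m=K+1}^{2K}\mathbf 1\{i\in S_m\},\qquad A=\frac1n\sum_{i=1}^nw_ix_ix_i^\top. \tag{1}$$
If $[n]$ is $0$-good, then $\psi=0$ and $A$ is the sample covariance.

**Lemma 2.1.** Suppose $KLd\le n/100$. Let $(\psi,A)$ and $(\psi',A')$ come from neighboring datasets. Then $|\psi-\psi'|\le2$. If $\psi,\psi'<K$, then $A/2\preceq A'\preceq2A$ and $A'-A=\sum_ic_iy_iy_i^\top$, where
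$$\sum_i|c_i|\le\frac4n,\qquad y_iy_i^\top\preceq30Ld\,A,\qquad W^\top y_iy_i^\top W\preceq30Lk\,W^\top AW.$$

After whitening, one record thus changes $A$ by about $d/n$, but changes $AW$ by only about $\sqrt{dk}/n$. This difference produces the saving over covariance estimation.

### 2.3 The Noisy Power Method

Let $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$, where $\beta$ is the failure probability. With $C_0$ a sufficiently large constant, set
$$\ell=\log\frac n{\delta\beta},\qquad L=18b^2\ell,\qquad \tau=\frac{C_0\ell^3d\sqrt k}{\varepsilon n},\qquad T=\lceil1/\tau\rceil,$$
$$\varepsilon_r=\frac{\varepsilon}{10\ell\sqrt r},\qquad \sigma_r=\tau\sqrt{\frac rd},\qquad K=\lceil100\ell/\varepsilon_T\rceil.$$
The index $r$ counts the iterations that remain.

> **Algorithm 1: Private Power Method**
>
> **Data:** Records $x_1,\dots,x_n$, rank $k\le d$, parameters $\varepsilon,\delta,\beta$.
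>
> 1. Let $W_T$ be the first $k$ columns of $I_d$. If $\tau>1/2$, abort.
> 2. For $r=T,T-1,\dots,1$:
>    - (a) Compute $\psi$ and $A$ by (1) with $W=W_r$.
>    - (b) Abort if $\psi+\mathrm{Laplace}(4/\varepsilon_T)>K/2$, if $\psi=K$, or if $A$ is singular.
>    - (c) Draw $Z_r\in\mathbb R^{d\times d}$ with i.i.d. $N(0,1)$ entries. Set $Y=(A+\sigma_rA^{1/2}Z_rA^{1/2})W_r$.
>    - (d) Let $W_{r-1}$ be the Gram–Schmidt orthonormalization of $Y$.
> 3. Return $U=W_0$. An aborted run returns $W_T$.

The noise is proportional to $A$ on both sides. Large eigenvalues therefore do not drown out small ones, and no condition number appears.

The schedule $\sigma_r\propto\sqrt r$ serves all gaps at once. Eigenvalues at relative distance $\gamma$ are separated during the last $R\approx1/\gamma$ iterations. The noise of these iterations adds in quadrature to about $\tau R\approx\tau/\gamma$. Meanwhile the total privacy cost is governed by $\sum_r1/r$, which is only logarithmic.

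### 2.4 Theoretical Results

**Theorem 2.1 (Private PCA of Every Rank).** Algorithm 1 is $(\varepsilon,\delta)$-private and runs in time polynomial in $n$ and $d$ in the real arithmetic model. Suppose that Assumption 1 holds and
$$\eta:=C\Big(\sqrt{\frac{d+\ell}n}+\frac{\ell^5d\sqrt k}{\varepsilon n}\Big)\le1.$$
Then, with probability at least $1-\beta$,
$$\|\Pi_{\le\mu}U_j\|\le\eta\,\frac{\sqrt{\lambda_j\mu}}{\lambda_j-\mu}\qquad\text{for all }j\le k\text{ and all }0\le\mu<\lambda_j. \tag{2}$$

**Remark 1.** The first term of $\eta$ is the sampling error and the second is the cost of privacy. Up to logarithms, the second is dominated by the first once $n\ge dk/\varepsilon^2$. Private estimation of the whole covariance reaches this point only at $n\approx d^2/\varepsilon^2$.

Without a gap, the angle to the top eigenspace need not contract. We instead factor the whole product of noisy matrices. The next lemma applies at any cut $m$ of the spectrum, including a cut between equal eigenvalues.

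**Lemma 2.2.** Let $A=\mathrm{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d>0$. Let $E_1,\dots,E_R$ be independent mean-zero matrices with $\|E_t\|\le\nu_t$. Set
$$B=(I+E_R)A\cdots(I+E_1)A,\qquad v^2=\sum_t\nu_t^2.$$
Suppose $u\ge\max\{2,\log(2d)\}$ and $v\sqrt u\le c$. Fix $1\le m\le d$. With probability at least $1-(R+2)e^{-u}$, both of the following hold.

1. $s_m(B)\ge e^{-u}a_m^R$.
2. If $m<d$ and $\Pi$ projects onto the last $d-m$ coordinates, then
$$\|\Pi By\|\le Cv\sqrt u\,\|By\|+e^ua_{m+1}^R\|y\|\qquad\text{for all }y.$$

Applying the lemma at two different cuts gives the accuracy of the iteration.

**Proposition 1.** Run steps 2(c) and 2(d) for $r=T,\dots,1$ with a fixed matrix $A\succ0$ that has eigenvalues $a_1\ge\dots\ge a_d$. There is a constant $C_1\ge1$ with the following property. Fix $j\le k$ and $\gamma\in[2C_1\ell^2\tau,1/2]$. With probability at least $1-6Te^{-8\ell}$, every $z\in A^{-1/2}\,\mathrm{span}(U_j)$ satisfies
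$$\|\Pi^A_{\le(1-\gamma)a_j}z\|\le\frac{C_1\ell^2\tau}{\gamma}\|z\|.$$

The bound (2) implies the usual notions of accuracy.

**Corollary 2.1.1.** On the event (2), the following hold for every $j\le k$.

1. The matrix $U_j$ is a $(\gamma,\eta/\gamma)$-PCA of rank $j$ for every $\gamma\in(0,1)$.
2. Every unit vector $w\in\mathrm{span}(U_j)$ satisfies $w^\top\Sigma w\ge(1-2\eta)\lambda_j$.

In particular, $\mathrm{tr}(U^\top\Sigma U)\ge(1-2\eta)\sum_{j\le k}\lambda_j$.

## 3 Lower Bounds for Spiked Gaussians

This section shows that Theorem 2.1 is optimal up to logarithms. Section 3.1 describes the hard instances, and Section 3.2 states the bounds.

### 3.1 Problem Setup

Let $P$ be an orthogonal projection of rank $k$ and let $\theta>0$. The records are drawn from $N(0,I+\theta P)$. The estimator knows $\theta$, may use unlimited computation, and returns $U\in\mathbb R^{d\times k}$ with orthonormal columns. In this model, (2) with $\mu=1$ reads
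$$\|(I-P)U\|\le\eta\,\frac{\sqrt{1+\theta}}\theta. \tag{3}$$

**Assumption 2 (Parameter Range).** We have $d\ge64$, $1\le k\le d/2$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/(kd)$.

### 3.2 Theoretical Results

**Theorem 3.1.** Let Assumption 2 hold and let $c_0=1/700$. For every $\theta>0$, every $n$ and every $(\varepsilon,\delta)$-private estimator, there is a $P$ such that, with probability greater than $1/2$,
$$\frac{\|(I-P)U\|_F}{\sqrt k}>c_0\min\Big\{1,\ \frac{\sqrt{1+\theta}}\theta\Big(\sqrt{\frac dn}+\frac{d\sqrt k}{\varepsilon n}\Big)\Big\}.$$

**Remark 2.** The left side is at most $\|(I-P)U\|$. Thus, whenever $\eta\le1$, the bound (3) truncated at one is optimal up to logarithms for every $\theta$. The term $\sqrt{d/n}$ is the known non-private rate [7]. Our proof obtains both terms from one identity.

**Corollary 3.1.1 (Sample Complexity).** Let Assumption 2 hold. Consider $(\varepsilon,\delta)$-private algorithms that succeed with probability at least $2/3$ on every distribution in Assumption 1.

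1. For $\gamma\le1/2$ and $\alpha<c_0$, the number of samples needed for a $(\gamma,\alpha)$-PCA is
$$\widetilde\Theta\Big(\frac d{\gamma^2\alpha^2}+\frac{d\sqrt k}{\varepsilon\gamma\alpha}\Big).$$
The same holds for the weaker goal $\|\Pi_{\le(1-\gamma)\lambda_k}U\|_F\le\alpha\sqrt k$.
2. For $\gamma\le c_0^2/8$, the number of samples needed for $\mathrm{tr}(U^\top\Sigma U)\ge(1-\gamma)\sum_{j\le k}\lambda_j$ is
$$\widetilde\Theta\Big(\frac d{\gamma^2}+\frac{d\sqrt k}{\varepsilon\gamma}\Big).$$

The lower bounds lose no logarithmic factors.

## 4 Discussions

The results have three limitations. **(1)** The upper and lower bounds differ by logarithmic factors, which we have not optimized. **(2)** Theorem 2.1 needs $\eta\le1$. When $\lambda_{k+1}/\lambda_k$ is very small, fewer samples can suffice [25, 26], and we give no matching upper bound there. **(3)** The algorithm assumes exact real arithmetic and exact sampling.

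Natural next questions are **(1)** whether $d$ can be partly replaced by an effective dimension, **(2)** what the optimal rate is for heavy-tailed data, and **(3)** what polynomial-time algorithms can achieve when $\delta=0$.

---

# SUPPLEMENTARY MATERIAL

## A Additional Theoretical Background

**Fact 1 (Composition [14, 21]).** Consider an adaptive composition of $(\varepsilon_r,\delta_r)$-private mechanisms with fixed parameters, and let $V=\sum_r\varepsilon_r^2$. For every $\delta'\in(0,1)$, the sequence of all outputs is $\big(V/2+\sqrt{2V\log(1/\delta')},\ \delta'+\sum_r\delta_r\big)$-private.

**Fact 2 (Concentration [27]).** Let Assumption 1 hold, let $\widehat\Sigma=\frac1n\sum_iX_iX_i^\top$, and suppose $d+u\le n$. With probability at least $1-2e^{-u}$,
$$\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|\le C\sqrt{(d+u)/n}.$$
A standard Gaussian matrix $Z\in\mathbb R^{d\times d}$ satisfies $\mathbb P(\|Z\|>2\sqrt d+t)\le e^{-t^2/2}$.

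**Fact 3 (Uniform Smoothness [18]).** For $p\ge2$, let $[M]_p=(\mathbb E\|M\|_{S_p}^p)^{1/p}$, where $\|\cdot\|_{S_p}$ is the Schatten norm. If $\mathbb E[N\mid M]=0$, then $[M+N]_p^2\le[M]_p^2+(p-1)[N]_p^2$.

We also use a standard comparison of Gaussians.

**Lemma A.1.** Let $D$ be symmetric, let $\|m\|,\|D\|_F\le a\le1/4$, and let $u\ge1$. Then $N(0,I)$ and $N(m,I+D)$ are $(Cau,e^{-u})$-indistinguishable.

*Proof.* We first prove one direction for $a\le1/2$. Put $H=(I+D)^{-1}-I$, so that $\|H\|_F\le2a$. The log density ratio at $g$ is
$$\tfrac12(g^\top Hg-\mathrm{tr}H)-m^\top(I+H)g+\tfrac12\big(\log\det(I+D)+\mathrm{tr}H+m^\top(I+H)m\big).$$
The last term is at most $2a^2$, since $\log(1+x)-x/(1+x)\le2x^2$ for $|x|\le1/2$. For $g\sim N(0,I)$, the Hanson–Wright inequality [27] and the Gaussian tail bound show that the first two terms are at most $Cau$ with probability at least $1-e^{-u}$. This gives one direction. For the other, whiten the second distribution and apply the same argument with $2a$. ∎

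## B Proofs

Throughout, $q=e^{-8\ell}=(\delta\beta/n)^8$. When $\tau\le1/2$, the parameters satisfy
$$d\le n,\qquad \tau\ge d/n,\qquad T\le n,\qquad \sigma_r\sqrt d\le\tau\sqrt T\le1. \tag{4}$$

### B.1 Proof of Lemma 2.1

Let the datasets differ at index $i_*$, and mark the quantities of the second dataset with primes. If $S$ is $m$-good and $m<2K$, then
$$\Sigma_{S\setminus\{i_*\}}\succeq(1-e^2Ld/n)\Sigma_S\succeq\Big(1-\frac1{2K}\Big)\Sigma_S\succeq e^{-1/K}\Sigma_S.$$
So $S\setminus\{i_*\}$ is $(m+1)$-good for both datasets, and
$$S_m\setminus\{i_*\}\subseteq S'_{m+1}. \tag{5}$$
If $\psi<K$, the minimum in (1) is attained at some $m<K$, and (5) gives $\psi'\le\psi+2$. This inequality is trivial when $\psi=K$. By symmetry, $|\psi-\psi'|\le2$.

Now assume $\psi,\psi'<K$. Then $|S_K|>n-K$, so $|S_{2K}\setminus S_K|<K$ and
$$A\succeq\Sigma_{S_K}\succeq(1-Ke^2Ld/n)\Sigma_{S_{2K}}\succeq\tfrac12\Sigma_{S_{2K}}.$$
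Every index with $w_i>0$ lies in $S_{2K}$, and hence satisfies
$$x_ix_i^\top\preceq15Ld\,A,\qquad W^\top x_ix_i^\top W\preceq15Lk\,W^\top AW. \tag{6}$$

For $i\ne i_*$, (5) gives
$$w_i'\ge\frac1K\sum_{m=K}^{2K-1}\mathbf 1\{i\in S_m\}=w_i-\frac1K\mathbf 1\{i\in S_{2K}\setminus S_K\}.$$
Thus $\sum_{i\ne i_*}(w_i-w_i')_+\le1$. Write $A-A'=E-E'$, where
$$E=\frac1n\Big(w_{i_*}x_{i_*}x_{i_*}^\top+\sum_{i\ne i_*}(w_i-w_i')_+x_ix_i^\top\Big)$$
and $E'$ is defined with the datasets exchanged. The coefficients in each of $E$ and $E'$ sum to at most $2/n$.

By (6), $E\preceq(30Ld/n)A\preceq A/2$. So $A'\succeq A/2$, and by symmetry $A'\preceq2A$. The vectors in $E$ satisfy (6), and those in $E'$ satisfy (6) with $A'$ in place of $A$. This proves the lemma. ∎

### B.2 Proof of Lemma 2.2

We factor $B$ into block triangular matrices and bound the factors separately. If $m=d$, the second block is empty and only $G_t$ below is needed.

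**1. The Factorization.**

Write $A=\mathrm{diag}(A_1,A_2)$ with blocks of sizes $m$ and $d-m$, and let
$$J(\Phi)=\begin{pmatrix}I&0\\ \Phi&I\end{pmatrix}.$$
Then $J(\Phi)J(\Phi')=J(\Phi+\Phi')$ and $AJ(\Phi)=J(A_2\Phi A_1^{-1})A$.

Start from $\Phi_0=0$, $G_0=I$ and $H_0=I$. At step $t$, put
$$\bar\Phi=A_2\Phi_{t-1}A_1^{-1},\qquad F=\mathbf 1\{\|\Phi_{t-1}\|\le1\}\,J(-\bar\Phi)E_tJ(\bar\Phi).$$
Since $\|A_2\|\|A_1^{-1}\|\le1$, every Schatten norm of $\bar\Phi$ is at most that of $\Phi_{t-1}$. The matrix $F$ has mean zero given the past. It also satisfies $\|F\|\le4\nu_t\le1/2$ when $c$ is small. In terms of the blocks of $F$, set $D=F_{21}(I+F_{11})^{-1}$ and
$$\Phi_t=\bar\Phi+D,\qquad G_t=(I+F_{11})A_1G_{t-1},\qquad H_t=(I+F_{22}-DF_{12})A_2H_{t-1}.$$

If $\|\Phi_{t-1}\|\le1$, block elimination gives
$$(I+E_t)AJ(\Phi_{t-1})=J(\bar\Phi)(I+F)A=J(\Phi_t)\begin{pmatrix}I+F_{11}&F_{12}\\0&I+F_{22}-DF_{12}\end{pmatrix}A.$$
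By induction, on the event $\max_t\|\Phi_t\|\le1$,
$$B=J(\Phi_R)\begin{pmatrix}G_R&*\\0&H_R\end{pmatrix}. \tag{7}$$

**2. The Off-Diagonal Factor.**

We have $\|D-F_{21}\|\le32\nu_t^2$. Also $\|M\|_{S_u}\le e\|M\|$ for every matrix $M$ here, because $u\ge\log d$. Fact 3 therefore gives
$$[\Phi_t]_u\le\big([\Phi_{t-1}]_u^2+16e^2u\nu_t^2\big)^{1/2}+32e\nu_t^2.$$
For nonnegative numbers, $\sqrt{(x+y)^2+z^2}\le\sqrt{x^2+z^2}+y$. Induction then yields
$$[\Phi_t]_u\le4e\Big(u\sum_{i\le t}\nu_i^2\Big)^{1/2}+32e\sum_{i\le t}\nu_i^2\le Cv\sqrt u.$$
Apply Markov's inequality to the $u$-th moment and take a union bound over $t$. With probability at least $1-Re^{-u}$,
$$\max_t\|\Phi_t\|\le Cv\sqrt u\le1.$$

**3. The Diagonal Blocks.**

The matrix $I+F_{22}-DF_{12}$ is the identity, plus a conditionally centered term of norm at most $4\nu_t$, plus a term of norm at most $32\nu_t^2$. The same is true of
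$$(I+F_{11})^{-1}=I-F_{11}+F_{11}^2(I+F_{11})^{-1}.$$
Multiply a matrix determined by the past by either of these, on either side. Expanding the square shows that its expected squared Frobenius norm grows by a factor of at most $1+C\nu_t^2$. Since $e^{Cv^2}\le2$ for small $c$,
$$\mathbb E\|H_R\|_F^2\le2d\,a_{m+1}^{2R},\qquad \mathbb E\|G_R^{-1}\|_F^2\le2d\,a_m^{-2R}.$$
Recall that $2d\le e^u$. By Markov's inequality, with probability at least $1-2e^{-u}$,
$$\|H_R\|\le e^ua_{m+1}^R,\qquad\|G_R^{-1}\|\le e^ua_m^{-R}.$$

**4. The Two Claims.**

By (7), $G_R$ is the upper left block of $B$. Hence $s_m(B)\ge s_m(G_R)$, which proves the first claim. For $z=By$, the second block row of $J(-\Phi_R)B$ gives $z_2=\Phi_Rz_1+H_Ry_2$. This proves the second. ∎

### B.3 Proof of Proposition 1

The range of $\gamma$ is nonempty only if $\tau\le1/2$, so (4) holds. The law of $Z_r$ is invariant under rotations, so we may take $A$ diagonal. The argument does not use the value of $W_T$.

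Let $R=\lceil40\ell/\gamma\rceil$. For large $C_1$ we have $R+1\le42\ell/\gamma\le T$. Put
$$N_r=I+\sigma_rZ_r,\qquad B=N_1A\,N_2A\cdots N_RA.$$
Let $Q\in\mathbb R^{d\times j}$ be an orthonormal basis for the span of the first $j$ columns of $A^{1/2}W_{R+1}$. Gram–Schmidt preserves the span of the first $j$ columns. Therefore
$$A^{-1/2}\,\mathrm{span}(U_j)=\mathrm{span}(BN_{R+1}Q),$$
where $B$, $N_{R+1}$ and $Q$ are independent.

**1. The Last $R$ Iterations.**

By Fact 2, with probability at least $1-(R+1)q$, we have $\|Z_r\|\le6\sqrt{d\ell}$ for all $r\le R+1$. Replacing $Z_r$ by zero when this bound fails keeps it centered, by symmetry. We apply Lemma 2.2 to the truncated matrices, in reverse order, with norm bounds $6\tau\sqrt{r\ell}$ and $u=8\ell$. Its hypothesis holds for large $C_1$, because
$$v\sqrt u\le17\tau\ell R\le700\,\ell^2\tau/\gamma\le350/C_1.$$
On the same event, $\|N_{R+1}\|\le1+17\tau\ell R\le2$.

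Write $\Pi=\Pi^A_{\le(1-\gamma)a_j}$. We may assume $\Pi\ne0$. Use the lemma once with $m=j$, and once with $m$ equal to the number of eigenvalues above $(1-\gamma)a_j$. Outside a further event of probability $2(R+2)q$,
$$s_j(B)\ge qa_j^R,\qquad \|\Pi By\|\le\frac{C\ell^2\tau}\gamma\|By\|+q^{-1}e^{-\gamma R}a_j^R\|y\|\quad\text{for all }y. \tag{8}$$

**2. The Preceding Iteration.**

Let $V\in\mathbb R^{d\times j}$ contain the top $j$ right singular vectors of $B$. Given $B$ and $Q$, the matrix $M=V^\top N_{R+1}Q$ has independent Gaussian entries with standard deviation $\sigma=\sigma_{R+1}\ge1/n$.

Let $h_i$ be the distance from row $i$ of $M$ to the span of the other rows. Conditioning on those rows gives $\mathbb P(h_i\le t)\le t/\sigma$. We also have $\|M^{-1}\|_F^2=\sum_ih_i^{-2}$. So, with probability at least $1-q$,
$$s_j(M)\ge\sigma q\,j^{-3/2}\ge q^2.$$

**3. Combining the Bounds.**

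Let $z=BN_{R+1}Qx$ with $\|x\|=1$. Then $\|z\|\ge s_j(B)\|Mx\|\ge q^3a_j^R$. By (8),
$$\frac{\|\Pi z\|}{\|z\|}\le\frac{C\ell^2\tau}\gamma+2q^{-4}e^{-\gamma R}\le\frac{C\ell^2\tau}\gamma+2q.$$
Since $2q\le\tau$, this is the claimed bound for large $C_1$. The total failure probability is at most $(3R+6)q\le6Tq$. ∎

### B.4 Proof of Theorem 2.1

We first prove privacy. We then use privacy to show that no record is downweighted on random data. Finally we transfer Proposition 1 from the sample covariance to $\Sigma$.

If $\tau>1/2$, the output is constant and $\eta>1$, so there is nothing to prove. Assume $\tau\le1/2$. Since $K\le2000\ell^2\sqrt T/\varepsilon$, (4) gives
$$KLd/n\le36000\,b^2\tau\sqrt T/C_0\le1/100.$$
So Lemma 2.1 applies. The algorithm has at most $n$ iterations. Each computes at most $n$ good sets, with at most $n$ deletions per set, so the running time is polynomial.

**1. Privacy of One Iteration.**

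Fix $r$, the input $W=W_r$ and two neighboring datasets. If one score equals $K$, both are at least $K-2$. Then both runs abort with probability at least
$$1-\exp\big(-(K/2-2)\varepsilon_T/4\big)\ge1-q,$$
and the outputs are $(0,q)$-indistinguishable.

Suppose both scores are below $K$. The Laplace test is $(\varepsilon_r/2,0)$-private, because the score has sensitivity $2$ and $\varepsilon_T\le\varepsilon_r$. By Lemma 2.1, $A$ and $A'$ are either both singular or both invertible. In the first case both runs abort.

In the second case, apply the same invertible map $Y\mapsto A^{-1/2}Y(W^\top AW)^{-1/2}$ to both outputs of step 2(c). Put
$$Q=A^{1/2}W(W^\top AW)^{-1/2},\qquad\Delta=A^{-1/2}(A'-A)A^{-1/2}.$$
After vectorization, the two laws become
$$N\big(Q,\ \sigma_r^2I\big)\qquad\text{and}\qquad N\big(Q+\Delta Q,\ \sigma_r^2(I+Q^\top\Delta Q)\otimes(I+\Delta)\big).$$
Lemma 2.1 writes $\Delta=\sum_ic_if_if_i^\top$ with $\|f_i\|^2\le30Ld$ and $\|Q^\top f_i\|^2\le30Lk$. Hence
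$$\|\Delta\|_F\le\frac{120Ld}n,\qquad\|\Delta Q\|_F\le\frac{120L\sqrt{dk}}n,\qquad\|Q^\top\Delta Q\|_F\le\frac{120Lk}n.$$
Since $\|I+\Delta\|\le2$ and $k\le d$,
$$\|(I+Q^\top\Delta Q)\otimes(I+\Delta)-I\|_F\le\sqrt k\,\|\Delta\|_F+2\sqrt d\,\|Q^\top\Delta Q\|_F\le\frac{360Ld\sqrt k}n.$$
By (4), this quantity and the mean shift $\|\Delta Q\|_F/\sigma_r$ are both at most
$$\frac{360Ld\sqrt k}{n\tau\sqrt r}=\frac{6480\,b^2\varepsilon}{C_0\ell^2\sqrt r}.$$
For large $C_0$, Lemma A.1 with $u=8\ell$ shows that the two laws are $(\varepsilon_r/2,q)$-indistinguishable. Together with the test, the iteration is $(\varepsilon_r,q)$-private.

**2. Privacy of the Transcript.**

We have
$$\sum_r\varepsilon_r^2\le\frac{\varepsilon^2(1+\log T)}{100\ell^2}\le\frac{\varepsilon^2}{50\ell}.$$
By Fact 1 with $\delta'=q$, the transcript of all iterates is $(\varepsilon,(T+1)q)$-private. Since $(T+1)q\le\delta$, the privacy claim follows.

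**3. No Record Is Downweighted.**

Now let Assumption 1 hold and $\eta\le1$. Write $\xi_i=\Sigma^{-1/2}X_i$. By Fact 2, with probability at least $1-2q$,
$$(1-\zeta)\Sigma\preceq\widehat\Sigma\preceq(1+\zeta)\Sigma,\qquad\zeta=C'\sqrt{(d+\ell)/n}. \tag{9}$$
We choose the constant in $\eta$ so that
$$\eta\ge8\zeta+32C_1\ell^2\tau. \tag{10}$$

For a fixed $Q\in\mathbb R^{d\times m}$ with orthonormal columns, Jensen's inequality gives $\mathbb E\exp\big(\|Q^\top\xi_i\|^2/(mb^2)\big)\le2$. Hence
$$\mathbb P\big(\|Q^\top\xi_i\|^2>Lm/2\big)\le2e^{-9\ell}\le q. \tag{11}$$
In particular, $\max_i\|\xi_i\|^2\le Ld/2$ with probability at least $1-nq$.

Call a transcript *bad for $X_i$* if the input $W$ of some iteration satisfies
$$X_i^\top W(W^\top\Sigma W)^{-1}W^\top X_i>Lk/2.$$
The left side equals $\|Q^\top\xi_i\|^2$ for $Q=\Sigma^{1/2}W(W^\top\Sigma W)^{-1/2}$. Run the algorithm with $X_i$ replaced by an independent copy. That transcript is independent of $X_i$, so by (11) it is bad for $X_i$ with probability at most $Tq$.

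Condition on the dataset and the copy, apply Step 2, and take expectations. The true transcript is then bad for $X_i$ with probability at most $eTq+(T+1)q\le5Tq$.

Suppose none of these failures occurs for any $i$. Since $\widehat\Sigma\succeq\Sigma/2$, the set $[n]$ is $0$-good in every iteration that is reached. So $\psi=0$ and $A=\widehat\Sigma$ throughout. With probability at least $1-Tq$, no Laplace variable exceeds $K/2$, and then the run does not abort.

The run therefore coincides with the iteration that uses the same matrices $Z_r$ and always takes $A=\widehat\Sigma$. The $Z_r$ are independent of the data, so Proposition 1 applies to this latter iteration conditionally on the data. Apply it to every $j\le k$ and every power of two $\gamma\in[2C_1\ell^2\tau,1/2]$. There are at most $n^2$ such pairs. All failure probabilities together are at most $15n^3q\le\beta$.

**4. From the Sample to the Population.**

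Work on the events of Step 3. Write $A=\widehat\Sigma$, with eigenvalues $a_1\ge\dots\ge a_d$. Fix $j\le k$ and $0\le\mu<\lambda_j$, and let $g=1-\mu/\lambda_j$. The right side of (2) equals $\eta\sqrt{1-g}/g$. It is at least one when $g\le\eta/2$, so we may assume $g>\eta/2$.

Choose a power of two $\gamma\in(g/8,g/4]$. By (10), $\gamma\ge2C_1\ell^2\tau$ and $\zeta\le g/4$. By (9),
$$\rho:=(1-\gamma)a_j\ge(1-g/2)\lambda_j.$$
In particular, $\rho\ge\lambda_j/2$ and $1-\mu/\rho\ge g/2$. Take a unit vector $w\in\mathrm{span}(U_j)$, and split it as $w=w_1+w_2$ with $w_2=\Pi^A_{\le\rho}w$.

We first bound the contribution of $w_2$. Put $z_i=A^{-1/2}w_i$ and $\kappa=C_1\ell^2\tau/\gamma\le1/2$. Proposition 1 gives $\|z_2\|\le2\kappa\|z_1\|\le2\kappa/\sqrt\rho$. Hence
$$\|\Pi_{\le\mu}w_2\|\le\sqrt\mu\,\|\Sigma^{-1/2}A^{1/2}z_2\|\le4\kappa\sqrt{\mu/\lambda_j}\le\frac{32C_1\ell^2\tau}{g}\sqrt{\mu/\lambda_j}. \tag{12}$$

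For $w_1$, let $V$ contain orthonormal eigenvectors of $\Sigma$ with eigenvalues at most $\mu$. Let $\widehat V$ contain those of $A$ with eigenvalues above $\rho$. Write $\Lambda$ and $\widehat\Lambda$ for the corresponding diagonal matrices. Then $M=V^\top\widehat V$ satisfies
$$M=\Lambda M\widehat\Lambda^{-1}+V^\top(A-\Sigma)\widehat V\widehat\Lambda^{-1}.$$
By (9), the last term has norm at most
$$\|V^\top\Sigma^{1/2}\|\cdot\zeta\cdot\|\Sigma^{1/2}A^{-1/2}\|\cdot\|A^{1/2}\widehat V\widehat\Lambda^{-1}\|\le\zeta\sqrt{2\mu/\rho}.$$
It follows that
$$\|\Pi_{\le\mu}w_1\|\le\|M\|\le\frac{\zeta\sqrt{2\mu/\rho}}{1-\mu/\rho}\le\frac{4\zeta}g\sqrt{\mu/\lambda_j}. \tag{13}$$
Adding (12) and (13) and using (10) proves (2). ∎

### B.5 Proof of Corollary 2.1.1

The first claim is (2) with $\mu=(1-\gamma)\lambda_j$. For the second,
$$w^\top\Sigma w\ge\int_0^{\lambda_j}\big(1-\|\Pi_{\le\mu}w\|^2\big)\,d\mu\ge\lambda_j\Big(1-\int_0^1\min\{1,\eta^2/g^2\}\,dg\Big)\ge(1-2\eta)\lambda_j.$$
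Summing over the columns of $U$ gives the bound on the trace. ∎

### B.6 Proof of Theorem 3.1

Draw $P$ uniformly from the projections of rank $k$. Let $X_i=(I+\theta P)^{1/2}\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors. Write
$$P^\perp=I-P,\qquad\widehat P=UU^\top,\qquad h=\|P^\perp U\|_F^2=k-\mathrm{tr}(P\widehat P),\qquad M=P\widehat PP^\perp.$$
Note that $\|M\|_F^2\le h$. Suppose that $\mathbb P(h\le t)\ge1/2$ for some $0<t\le k/8$. Define
$$\chi(h)=\Big(1-\frac h{2t}\Big)_+^2,\qquad \Gamma_i=\chi(h)\,\xi_i^\top M\xi_i.$$
The function $\chi$ is continuously differentiable, and $\|\chi(h)M\|_F^2\le2t$ always. We bound $\sum_i\mathbb E\Gamma_i$ from both sides.

**1. Integration by Parts.**

Let $\Omega$ range over the matrices $e_ae_{a'}^\top-e_{a'}e_a^\top$ with $a<a'$. Define
$$\partial_\Omega f(P)=\frac{d}{ds}f\big(e^{s\Omega}Pe^{-s\Omega}\big)\Big|_{s=0}.$$
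The law of $P$ is invariant under rotations, so $\partial_\Omega f$ has mean zero for every continuously differentiable $f$.

For fixed symmetric $B$, we have $\partial_\Omega\mathrm{tr}(PB)=\mathrm{tr}\big(\Omega(PB-BP)\big)$, and $PB-BP=PBP^\perp-P^\perp BP$. Direct summation gives $\sum_\Omega\Omega^2=-(d-1)I$ and $\sum_\Omega\Omega P\Omega=P-kI$. For fixed symmetric $B$ and $B'$, these yield
$$\sum_\Omega\partial_\Omega\mathrm{tr}(PB)\,\partial_\Omega\mathrm{tr}(PB')=4\langle PBP^\perp,PB'P^\perp\rangle,\qquad\sum_\Omega\partial_\Omega^2\,\mathrm{tr}(PB)=2k\,\mathrm{tr}B-2d\,\mathrm{tr}(PB). \tag{14}$$

The density $p_P$ of the data satisfies
$$\log p_P(x)=\frac{\theta}{2(1+\theta)}\sum_i\mathrm{tr}(Px_ix_i^\top)+(\text{terms not depending on }P).$$
Fix $x$ and $\widehat P$, and apply the mean-zero identity to $f(P)=p_P(x)\,\chi(h)\,\partial_\Omega h$. Sum over $\Omega$. Then integrate over $x$ and over the conditional law of $\widehat P$ given $x$, which does not depend on $P$. Using (14) and $X_i^\top MX_i=\sqrt{1+\theta}\,\xi_i^\top M\xi_i$, we obtain
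$$\frac{2\theta}{\sqrt{1+\theta}}\sum_i\mathbb E\Gamma_i=\mathbb E\Big[2\chi(h)\big(k(d-k)-dh\big)+4\chi'(h)\|M\|_F^2\Big].$$

Wherever $\chi(h)>0$ we have $h\le k/4$, so $k(d-k)-dh\ge kd/4$. Moreover, $\mathbb E\chi(h)\ge1/8$ and $h|\chi'(h)|\le1/2$. Since $kd\ge64$,
$$\frac{2\theta}{\sqrt{1+\theta}}\sum_i\mathbb E\Gamma_i\ge\frac{kd}{16}-2\ge\frac{kd}{32}. \tag{15}$$

**2. The Sampling Bound.**

Given $P$, the matrices $P\xi_i\xi_i^\top P^\perp$ are independent and centered. Each has expected squared Frobenius norm $k(d-k)$. By the Cauchy–Schwarz inequality,
$$\sum_i\mathbb E\Gamma_i=\mathbb E\Big\langle\chi(h)M,\ \sum_iP\xi_i\xi_i^\top P^\perp\Big\rangle\le\sqrt{2t}\,\sqrt{nkd}. \tag{16}$$

**3. The Privacy Bound.**

Define $\Gamma_i'$ in the same way as $\Gamma_i$, with the same $\xi_i$, but run the estimator with $X_i$ replaced by a fresh sample. Given $P$ and this new output, $P\xi_i$ and $P^\perp\xi_i$ are independent standard Gaussians on their subspaces. So $\mathbb E\Gamma_i'=0$ and $\mathbb E\Gamma_i'^2\le2t$. In particular, the positive and negative parts of $\Gamma_i'$ have the same mean, which is at most $\sqrt{2t}/2$. We also have
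$$\mathbb E\Gamma_i^2\le2t\,\mathbb E\big[\|P\xi_i\|^2\|P^\perp\xi_i\|^2\big]\le2tkd.$$

By privacy, the laws of $\Gamma_i$ and $\Gamma_i'$ are $(\varepsilon,\delta)$-indistinguishable. Integrate their tail probabilities up to a level $y>0$, and use Chebyshev's inequality beyond it. This gives
$$\mathbb E(\Gamma_i)_+\le e^\varepsilon\,\mathbb E(\Gamma_i')_++\delta y+\frac{2tkd}y,\qquad\mathbb E(\Gamma_i)_-\ge e^{-\varepsilon}\,\mathbb E(\Gamma_i')_--\delta y-\frac{2t}y.$$
Subtract the second inequality from the first and take $y=\sqrt{2tkd/\delta}$. By Assumption 2,
$$\mathbb E\Gamma_i\le\sqrt{2t}\,\big(\sinh\varepsilon+4\sqrt{\delta kd}\big)\le6\varepsilon\sqrt{2t}. \tag{17}$$

**4. Combining the Bounds.**

Inequalities (15), (16) and (17) imply
$$\sqrt{\frac tk}\ge\frac{\sqrt{1+\theta}}{64\sqrt2\,\theta}\max\Big\{\sqrt{\frac dn},\ \frac{d\sqrt k}{6\varepsilon n}\Big\}>c_0\frac{\sqrt{1+\theta}}\theta\Big(\sqrt{\frac dn}+\frac{d\sqrt k}{\varepsilon n}\Big).$$
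Now choose $t$ so that $\sqrt{t/k}$ equals the right side of the theorem. Then $t\le k/8$ and the last display fails. Hence $\mathbb P(h>t)>1/2$ for random $P$, and therefore for some fixed $P$. ∎

### B.7 Proof of Corollary 3.1.1

For the upper bounds, take $\beta=1/3$ and apply Corollary 2.1.1. It suffices that $\eta\le\gamma\alpha$ in the first part and $\eta\le\gamma/2$ in the second.

For the first lower bound, let $\theta=\gamma/(1-\gamma)$. Then $\Pi_{\le(1-\gamma)\lambda_k}=I-P$ and $\sqrt{1+\theta}/\theta\ge1/(2\gamma)$. Either goal implies $\|(I-P)U\|_F\le\alpha\sqrt k$. Since $\alpha<c_0$, Theorem 3.1 forces
$$\sqrt{\frac dn}+\frac{d\sqrt k}{\varepsilon n}\le\frac{2\gamma\alpha}{c_0}.$$

For the second, let $\theta=8\gamma/c_0^2\le1$. In the spiked model,
$$\mathrm{tr}(U^\top\Sigma U)=k(1+\theta)-\theta\|(I-P)U\|_F^2.$$
Success therefore implies $\|(I-P)U\|_F\le c_0\sqrt k/2$. Theorem 3.1 then forces $\sqrt{d/n}+d\sqrt k/(\varepsilon n)\le\theta/2$. Solving for $n$ gives both lower bounds. ∎
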